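# Lower bounds for existence and optimality criteria in pessimistic trilevel optimization with linear data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wan, Chen and Zhao proved that a pessimistic trilevel problem has a solution if, besides compactness, convexity and Slater assumptions, the followers' KKT solution map is lower semicontinuous. We ask how far this hypothesis can be weakened when the data are linear. The hypothesis itself turns out to be decidable in polynomial time with an NP oracle. Its weakest possible replacement, that every linear top-level objective has a solution, is $\Pi_3^p$-hard for global solutions and $\Pi_4^p$-hard for local solutions. These bounds are exact when the objectives have integer coefficients below a given bound. For real coefficients the property is also $\forall\mathbb R$-hard, and it can fail although all rational objectives have solutions. For one given objective, existence of a global solution is $\Delta_3^p$-complete and existence of a local solution is $\Sigma_3^p$-complete. The dimensions are part of the input, and the lower bounds use neither coupling constraints nor unbounded variables.

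*Keywords:* Pessimistic trilevel optimization, existence of solutions, local optimality, polynomial hierarchy.

*2020 MSC:* 90C60, 90C33, 91A65.

## 1. Introduction

In a trilevel problem three decision makers choose $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $z\in\mathbb R^p$ in turn. Li, Wan, Chen and Zhao [8] studied the model in which the middle level can rely on the cooperation of the lower level, while the top level must expect the worst response:

$$\min_{x\in X}\ \varphi(x),\qquad \varphi(x)=\max\{f_1(x,y,z):(y,z)\in\psi(x)\}.\tag{1.1}$$

Here $X=\{x:g_1(x)\le0\}$, and $\psi(x)$ is the solution set of

$$\min_{y,z}\ f_2(x,y,z)\quad\text{s.t.}\quad g_2(x,y,z)\le0,\ \ z\in\psi(x,y),\tag{1.2}$$

with $\psi(x,y)$ the solution set of

$$\min_z\ f_3(x,y,z)\quad\text{s.t.}\quad g_3(x,y,z)\le0.\tag{1.3}$$

A *global (local) solution* is a global (local) minimizer of $\varphi$ on $X$. Replacing (1.3) by its KKT conditions turns (1.2) into a problem in $(y,z,\lambda)$, with feasible set $S(x)$, solution set $\psi_{kkt}(x)$ and optimal value $\varphi_{kkt}(x)$.

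Two results are stated in [8]. One is a multiplier rule for local solutions [8, Theorem 3.9], related to the bilevel rules of [5]. The other is an existence theorem [8, Theorem 4.2], of the kind known for Stackelberg games [9]. Its key hypothesis is

$$\psi_{kkt}\text{ is lower semicontinuous on }X.\tag{LSC}$$

Some hypothesis is needed even for linear data. Let $x,y\in[-1,1]$, let the lower level minimize $z$ subject to $z\ge\pm(x-y)$, and put $f_2=-z$ and $f_1=y+z$. Then $\varphi(x)=2-x$ for $x\le0$ and $\varphi(x)=x$ for $x>0$, so there is no local solution. One would like to relax (LSC) to a usable condition that is also necessary. We prove lower bounds for every such condition.

The closest earlier work concerns optimistic problems. The threshold problem for trilevel linear programs is $\Sigma_2^p$-complete [6, 13]. Sugishita and Carvalho [14] showed that existence of an optimistic global solution is $\Delta_3^p$-complete in general. They also showed that it is polynomial if the variables are bounded and there are no *coupling constraints*, that is, constraints containing variables of a later player. For pessimistic linear problems with one leader and several followers, the threshold problem is $\Sigma_2^p$-complete [4]. On the local side, recognizing a local solution of a bilevel linear program is coNP-hard [15], and deciding whether a quadratic program has a local minimizer is NP-hard [2]. We know of no earlier lower bound above $\Delta_3^p$ for trilevel linear programs.

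We use the following definitions.

1. A *hierarchy* is a collection $(g_1,g_2,g_3,f_2,f_3)$ of affine maps with rational coefficients that satisfies the hypotheses of [8, Theorem 4.2] other than (LSC). Thus $X$ is nonempty and compact, $S(x)$ is nonempty and compact for $x\in X$, and (1.3) has a Slater point whenever $x\in X$ and $y$ lies in the projection of $\{g_2\le0\}$. In upper bounds these properties are promised.
2. A hierarchy is *plain* if $X$ is a box, $g_2$ does not involve $z$, all variables are bounded, and (1.3) always has a unique solution.
3. An *objective* is an affine function $f_1(x,y,z)$ with real coefficients.
4. A hierarchy is *globally (locally) solvable* if every objective has a global (local) solution.

Condition (LSC) does not involve $f_1$. Among all conditions with this feature, solvability is the weakest that guarantees a solution for linear objectives. Our results are as follows, with all lower bounds proved for plain hierarchies.

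| Question | Global solutions | Local solutions |
|---|---|---|
| Does a given rational objective have a solution? | $\Delta_3^p$-complete | $\Sigma_3^p$-complete |
| Do all integer objectives up to a given bound have one? | $\Pi_3^p$-complete | $\Pi_4^p$-complete |
| Is the hierarchy solvable? | $\Pi_3^p$-hard, $\forall\mathbb R$-hard | $\Pi_4^p$-hard, $\forall\mathbb R$-hard |

By contrast, (LSC) lies in $\Delta_2^p$. Unless the polynomial hierarchy collapses, an exact replacement for (LSC) cannot be tested even with polynomially many calls to a solver for trilevel linear programs.

The main difficulty is that solvability concerns *all* objectives. An objective may put arbitrary weights on the auxiliary variables of a reduction and so destroy it. Lemma 4.4 overcomes this: it arranges that every objective giving weight to the bits that encode the computation has a solution.

Section 2 collects known facts and proves the upper bounds. Section 3 gives the basic construction and a lower bound for optimality conditions. Section 4 treats the existence theorem and ends with two unconditional examples.

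## 2. Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm and semicontinuity is relative to $X$. *Small* means rational and of encoding length polynomial in the input. A *sign vector* of $x$ is any $j\in\{\pm1\}^n$ with $j_kx_k\ge0$ for all $k$. Recall that $\Delta_{k+1}^p$ is polynomial time with a $\Sigma_k^p$ oracle.

**Proposition 2.1** ([12, Chapter 10]).

(i) *A nonempty bounded set given by finitely many weak or strict linear inequalities with small coefficients contains a small point, however many inequalities there are. The vertices of its closure are small.*

(ii) *The solution set of a linear program depends Lipschitz continuously, in the Hausdorff distance, on those right-hand sides for which it is nonempty.*

**Proposition 2.2.** *Let $\Gamma$ denote a Boolean circuit.*

(i) ([16]) *Deciding a sentence with $k$ alternating quantifier blocks in front of $\Gamma$ is $\Sigma_k^p$-complete if the first block is existential, and $\Pi_k^p$-complete otherwise.*

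(ii) ([7]) *Given that $\{j\in\{\pm1\}^n:\forall\omega\ \neg\Gamma(j,\omega)\}$ is nonempty, deciding whether its lexicographically least element ends in $-1$ is $\Delta_3^p$-complete.*

(iii) ([1]) *Solvability in $[\frac12,2]^k$ of a system of equations of the forms $\theta_i=1$, $\theta_i+\theta_j=\theta_l$ and $\theta_i\theta_j=1$ is complete for $\exists\mathbb R$, the class of the existential theory of the reals. The complementary class is $\forall\mathbb R$.*

(iv) ([11]) *Sentences over the real field with a fixed number of quantifier alternations can be decided in PSPACE.*

For a hierarchy, the dual polyhedron $\Lambda=\{\lambda\ge0:\nabla_zf_3+\nabla_zg_3^\top\lambda=0\}$ does not depend on $(x,y)$. Write $w=(y,z)$, and for $\lambda\in\Lambda$ put

$$D_\lambda(x)=\{w:g_2\le0,\ g_3\le0,\ g_3^i=0\text{ whenever }\lambda_i>0\},\qquad v_\lambda(x)=\min_{w\in D_\lambda(x)}f_2(x,w),$$

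with $\min\emptyset=+\infty$. By linear programming duality, the feasible set of (1.2) is the union of the finitely many polytopes $D_\lambda(x)$.

**Lemma 2.3.** *Let $f_1$ be rational. For rational $x\in X$, the value $\varphi(x)$ and a point of $\psi_{kkt}(x)$ can be computed in polynomial time with an NP oracle. Moreover, there is a finite family of affine functions with small coefficients whose sign patterns divide $X$ into cells $C$ with the following properties. On $C$, the function $\varphi$ equals a small affine function $\ell_C$. All comparisons among the $\ell_{C'}$, and among the $v_\lambda$, have constant outcome on $C$.*

*Proof.* Every vertex of $D_\lambda(x)$ has the form $w_I(x)$, the solution of a set $I$ of $m+p$ linearly independent constraints taken as equations. The map $w_I$ is affine with small coefficients. Whether $w_I(x)\in D_\lambda(x)$ is determined by the signs of the components of $g_2$ and $g_3$ at $(x,w_I(x))$. Whether this holds for some $\lambda$ is decidable by linear programming.

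We obtain $\varphi(x)$ by first minimizing $f_2$ and then maximizing $f_1$ over the feasible points $w_I(x)$. Binary search with $I$ as certificate proves the first claim. For the second, take the components of $g_1(x)$, $g_2(x,w_I(x))$ and $g_3(x,w_I(x))$, and all differences $f_k(x,w_I(x))-f_k(x,w_{I'}(x))$ for $k=1,2$. □

The first part of the next proof follows the argument of [14] for optimistic problems.

**Lemma 2.4.** *For rational objectives, existence of a global solution is in $\Delta_3^p$, local optimality of a given rational point is in $\Pi_2^p$, and existence of a local solution is in $\Sigma_3^p$.*

*Proof.* By Lemma 2.3 and Proposition 2.1(i), $\inf_X\varphi$ is small, and the question whether $\varphi(x)\le t$ for some $x\in X$ is in $\Sigma_2^p$. Binary search finds the infimum, and one more query decides whether it is attained.

Next observe that $x$ is a local solution if and only if

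$$\ell_C(x)>\varphi(x)\ \text{ or }\ \inf_C\ell_C\ge\varphi(x),\quad\text{for every cell }C\text{ with }x\in\overline C.\tag{2.1}$$

Sufficiency is clear. If (2.1) fails for $C$, take $x'\in C$ with $\ell_C(x')<\varphi(x)$. Then $\varphi<\varphi(x)$ on the segment $(x,x']\subset C$.

Given a rational $x$, we can compute a small $\delta>0$ such that every function of the family that is nonzero at $x$ keeps its sign within distance $\delta$ of $x$. For $x'\in X$ within this distance, $(x,x']$ lies in one cell. So (2.1) fails if and only if some such $x'$ satisfies

$$\varphi(x')<\varphi(x)\quad\text{and}\quad 2\varphi\big(\tfrac{x+x'}2\big)-\varphi(x')\le\varphi(x).$$

The point $x'$ can be taken small, which proves the second claim.

Finally, if a cell contains a local solution, then $\varphi$ is constant on that cell, and (2.1) holds at all its points. One of these points is small. This proves the third claim. □

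## 3. Lower bound for optimality conditions

We first introduce an auxiliary object from which all our hierarchies are built.

**Definition 3.1.** A *scheme* consists of:

- a rational box $X$ with nonempty interior;
- a formula in conjunctive normal form whose set $B\subset\{0,1\}^N$ of satisfying assignments is nonempty;
- $r\ge1$ lists of pairs $(\ell,\gamma)$, where $\ell$ is a rational affine function of $x$ and the *guard* $\gamma$ is a conjunction of literals.

Each $b\in B$ must satisfy at least one guard in each list. Let $H_\nu(x,b)$ be the minimum of $\ell(x)$ over the pairs in list $\nu$ whose guard holds at $b$. For $\tau\in\mathbb R^r_+$ put

$$G_{c,d,\tau}(x)=c^\top x+\max_{b\in B}\Big\{d^\top b+\sum_\nu\tau_\nu H_\nu(x,b)\Big\}.\tag{3.1}$$

The next lemma uses the classical device of enforcing integrality through a lower level [3, 6].

**Lemma 3.2.** *Given a scheme and a rational polytope $Z\subset X$ with empty interior, described by inequalities, one can compute in polynomial time a plain hierarchy with $y=(b_0,b,s)\in\mathbb R^{1+N+r}$ and the following property. Let an objective have coefficients $c,d_0,d,\sigma$ on $x,b_0,b,s$, and put $\tau_\nu=\max\{\sigma_\nu,0\}$. Then*

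$$\varphi=\text{const}+G_{c,d,\tau}+\max\{d_0,0\}\,\mathbf 1_Z.\tag{3.2}$$

*If $d_0\le0$, a global solution exists. If $d_0>0$, the global (local) solutions are exactly the global (local) minimizers of $G_{c,d,\tau}$ on $X$ that lie outside $Z$.*

*Proof.* Write $Z=\{x\in X:e_l(x)\le0\text{ for all }l\}$. Choose $M$ larger than all $|\ell|$ and $|e_l|$ on $X$. Read literals as $b_i$ or $1-b_i$, and let $\bar\gamma(b)$ be the sum of the negated literals of $\gamma$. The lower-level problem is

$$\min_z\ \sum_{i=0}^Nz_i\quad\text{s.t.}\quad b_i\le z_i,\ \ 1-b_i\le z_i,\ \ z_i\le2.$$

Its unique solution is $z_i=\max\{b_i,1-b_i\}$, its multipliers are bounded, and $z_i=3/2$ is a Slater point. The middle level minimizes $-\sum_iz_i$ subject to

$$0\le b_i\le1,\qquad -M\le s_\nu\le\ell(x)+2M\bar\gamma(b)\ \text{ for }(\ell,\gamma)\text{ in list }\nu,\qquad e_l(x)\le M(1-b_0),$$

and subject to the literals of each clause having sum at least $1/2$.

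For every $x\in X$ there is a feasible point with $b_0=0$ and $b$ binary. So the optimal points are exactly the feasible points with $(b_0,b)$ binary. That is, $\psi(x)$ is described by

$$b\in B,\quad b_0\in\{0,\mathbf 1_Z(x)\},\quad -M\le s_\nu\le H_\nu(x,b),\quad z=(1,\dots,1).\tag{3.3}$$

This gives (3.2). The remaining claims hold because $G_{c,d,\tau}$ is continuous and $Z$ is closed and nowhere dense. □

By (3.3), $\psi(x)$ is never a singleton, as [8] requires.

Our schemes will come from circuits. Suppose that a circuit assigns to each binary input $\pi$, called an *option*, nonempty sublists $L_1(\pi),\dots,L_r(\pi)$ of an explicit list of affine functions. Introduce one bit for each input and each gate. This gives a *circuit scheme*: its clauses have at most three literals, its guards are single literals, and

$$F_{c,\tau}(x):=G_{c,0,\tau}(x)=c^\top x+\max_\pi\sum_\nu\tau_\nu\min_{\ell\in L_\nu(\pi)}\ell(x).\tag{3.4}$$

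When $r=1$, we call $F_{0,1}$ a *max–min function*. Such functions are closed under increasing affine transformations, under maxima, and under the minimum of two functions (pair the options and unite the sublists). A maximum may also include terms indexed by a set $\{j:\exists\omega\ \Gamma(j,\omega)\}$. For this, use $(j,\omega)$ as an option and repeat one of the other terms when $\Gamma$ rejects.

Next we construct a max–min function whose local minimizers are known exactly. Encoding a hard question in the descent directions at one point goes back to [10]. Here we must also exclude all unintended local minimizers. Let

$$X=\{x=(t,u,\xi)\in\mathbb R\times\mathbb R^q\times\mathbb R^q:|t|\le1,\ \|u\|\le\tfrac12,\ \|\xi\|\le\tfrac12\},$$

and write $\rho=1-t$. For $E\subset\{\pm1\}^q\times\{\pm1\}^q$ define

$$h(x)=\max\Big\{\|\xi\|-\rho,\ \ \max_k\big(\tfrac12-|u_k|\big)-\tfrac\rho4,\ \ \max_{(j,i)\in E}\min_k\min\big\{4j_ku_k,\ \tfrac\rho4+i_k\xi_k\big\}\Big\},$$

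$$Q_E(x)=\max\Big\{\|x\|,\ \min\big\{2t-\tfrac12,\ 1+5h(x)\big\}\Big\}.\tag{3.5}$$

Then $0\le Q_E\le3/2$, and $Q_E(x)=\|x\|$ for $t\le1/2$. If $E=\{(j,i):\exists\omega\ \Gamma(j,i,\omega)\}$, then $Q_E$ is a max–min function of polynomial size. Call $j$ *full* if $(j,i)\in E$ for all $i$, and put $x^j=(1,j/2,0)$.

**Lemma 3.3.** *The local minimizers of $Q_E$ on $X$ are $0$ and the points $x^j$ with $j$ full. If $j$ is full, then $Q_E(x)\ge Q_E(x^j)+\|x-x^j\|$ for $x\in X$ near $x^j$.*

*Proof.* The relatively open set $\Omega=\{x\in X:t>\frac12,\ h(x)<\frac1{10}\}$ contains every $x^j$, since $h(x^j)=0$. On $\Omega$ we have $\|x\|=t$, $\rho<1/2$ and $|u_k|>1/4$ for all $k$.

Let $j$ be the sign vector of $u$, which is locally constant on $\Omega$. Pairs $(j',i)$ with $j'\ne j$ contribute less than $-1$ to $h$, while $h>-1/2$. Also $4j_ku_k>1>\rho/4+i_k\xi_k$. Hence on $\Omega$ the function $h$ equals

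$$h_j=\max\Big\{\|\xi\|-\rho,\ \ \|u-\tfrac j2\|-\tfrac\rho4,\ \ \max_{i:(j,i)\in E}\big(\tfrac\rho4+\min_ki_k\xi_k\big)\Big\}.$$

Near $x^j$ we therefore have

$$Q_E=1+\max\{-\rho,\,5h_j\}.\tag{3.6}$$

If $j$ is full, choosing for $i$ a sign vector of $\xi$ gives $\rho\le4h_j$. Then $\|\xi\|\le5h_j$ and $\|u-j/2\|\le2h_j$, which proves the growth estimate.

Conversely, let $x\ne0$ be a local minimizer. The function $\max\{\|x\|,2t-\frac12\}$ majorizes $Q_E$ and strictly decreases as $x$ is scaled towards $0$. So it is strictly larger than $Q_E$ at $x$. This forces $t>1/2$ and $1+5h(x)<2t-\frac12\le\frac32$. Thus $x\in\Omega$, and (3.6) holds near $x$.

The maximum in (3.6) is positively homogeneous in $x-x^j$. If $h_j(x)>0$, moving towards $x^j$ would decrease $Q_E$. So $h_j(x)\le0$.

Suppose that $x\ne x^j$ or that $j$ is not full. We claim that $\xi$ has a sign vector $i$ with $(j,i)\notin E$. If $x\neq x^j$, then $h_j(x)\le0$ forces $\rho>0$, and any sign vector will do, since otherwise $h_j(x)\ge\rho/4$. If $x=x^j$, then every $i$ is a sign vector of $\xi=0$.

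Now increase $\rho$ by $\varepsilon$ and add $\varepsilon i/2$ to $\xi$. For small $\varepsilon>0$ the point stays in $X$, because $\|\xi\|\le\rho<1/2$. For $i'\ne i$ we have

$$\min_ki'_k\xi_k=-\max\{|\xi_k|:i'_k\ne i_k\},$$

and this falls by $\varepsilon/2$. So $-\rho$ and every term of $h_j$ fall by at least $\varepsilon/4$, a contradiction. □

**Theorem 3.4.** *Deciding whether a given rational point is a local solution is $\Pi_2^p$-complete, even for plain hierarchies and rational objectives that satisfy (LSC) and all regularity hypotheses of [8, Theorem 3.9] at every point of $X$.*

*Proof.* Membership is in Lemma 2.4. Given the sentence $\forall i\,\exists\omega\ \Gamma(i,\omega)$, let $E=\{(j,i):\exists\omega\ \Gamma(i,\omega)\}$. Apply Lemma 3.2 to $Q_E$, omitting $Z$, $b_0$ and $z_0$, and take $f_1=s$. Then $\varphi=Q_E$. By Lemma 3.3, any fixed $x^j$ is a local solution exactly when the sentence is true.

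It remains to check the hypotheses. At a point of $\psi_{kkt}(x)$, exactly one constraint on each $z_i$ is active. It is determined by $b_i$ and has multiplier $1$. Moreover, (3.3) holds on a neighborhood of $X$. So $\psi_{kkt}$ is bounded and Lipschitz there, which gives (LSC), the Aubin property and the inner semicompactness assumptions. The top-level qualification holds because $X$ is a box.

The conditions [8, (3.11), (3.12)] concern multipliers $\eta$ for $g_2\le0$, $g_3\le0$, $\lambda\ge0$ and the dual equations. These multipliers vanish on inactive inequalities and are nonnegative on $g_2$. Both conditions hold if the corresponding combination of gradients in $(y,z,\lambda)$ vanishes only for $\eta=0$.

Suppose it vanishes. The derivatives in the positive components of $\lambda$ show that $\eta$ is zero on the dual equations. The other derivatives in $\lambda$ show that it is zero on $\lambda\ge0$, and those in $z$ show that it is zero on $g_3$. Finally, $\eta$ is zero on $g_2$ because $g_2(x,\cdot)\le0$ has a Slater point: move a point of $B$ slightly into the cube and take $s$ just above $-M$. □

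Hence, unless $\Sigma_2^p=\Pi_2^p$, local solutions cannot be characterized by the existence of a polynomial-size list of responses and multipliers. This remains true if an NP oracle may be used to verify the list.

**Remark 3.5.** We use only the hypotheses of [8, Theorem 3.9]. Its conclusion needs a correction, because the second line of [8, (3.18)] omits the constraint $(y,z,\lambda)\in S(x)$. Indeed, the problems above have global solutions, but $\nabla_yf_1\ne0=\nabla_yf_2$. So the condition $\nabla_yf_1=\gamma_l\nabla_yf_2$ of [8, (3.35)] fails.

## 4. Lower bounds for the existence theorem

We begin by determining what (LSC) means for linear data. Let $\Lambda^*(x)=\{\lambda\in\Lambda:v_\lambda(x)=\varphi_{kkt}(x)\}$ be the set of multipliers that occur in $\psi_{kkt}(x)$.

**Theorem 4.1.** *A hierarchy satisfies (LSC) if and only if $\Lambda^*(x)$ does not depend on $x\in X$. In that case $\varphi_{kkt}$ is convex. Deciding (LSC) is in $\Delta_2^p$.*

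*Proof.* Assume (LSC). Then $\varphi_{kkt}$ is continuous. Fix $\lambda$ and let $U=\{x\in X:\lambda\in\Lambda^*(x)\}$. The graph of $D_\lambda$ over $X$ is a polytope, so $U$ is closed.

If $x\in U$ and $x'$ is near $x$, then (LSC) gives $\lambda'\in\Lambda^*(x')$ near $\lambda$. The support of $\lambda'$ contains that of $\lambda$, so $D_{\lambda'}(x')\subset D_\lambda(x')$ and $x'\in U$. Thus $U$ is also open, and it equals $\emptyset$ or $X$.

Conversely, suppose that $\Lambda^*$ is constant. Then

$$\psi_{kkt}(x)=\bigcup_{\lambda\in\Lambda^*}\operatorname*{argmin}_{D_\lambda(x)}f_2(x,\cdot)\times\{\lambda\}$$

is Lipschitz by Proposition 2.1(ii). Also $\varphi_{kkt}=v_\lambda$ for $\lambda\in\Lambda^*$, and $v_\lambda$ is convex.

To decide the condition, compute some $\lambda^0\in\Lambda^*(x^0)$ at a vertex $x^0$ of $X$. The condition fails exactly when some $v_\lambda$ is smaller than $v_{\lambda^0}$ at a point, or equals $v_{\lambda^0}$ at one point but not at another. By Lemma 2.3 these points can be taken small. Together with the support of $\lambda$, they form a certificate that can be checked by linear programming. One more NP query suffices. □

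**Remark 4.2.** If arbitrary continuous $f_1$ are admitted, the weakest hypothesis for global existence is elementary: it is lower semicontinuity of $\psi$. Sufficiency is classical. For necessity, suppose that $\bar w\in\psi(\bar x)$ has distance at least $\varepsilon$ from $\psi(x_k)$ for some $x_k\to\bar x$. Then $f_1=\|x-\bar x\|+\max\{0,\varepsilon-\|w-\bar w\|\}$ gives $\varphi>0=\inf\varphi$. Linear objectives cannot localize in this way.

For global solutions we need a second max–min function. For $J\subset\{\pm1\}^n$ and $x\in[-1,1]^n$ put

$$P_J(x)=\max\Big\{\max_k(1-|x_k|),\ \max_{j\in J}\min_kj_kx_k\Big\}.$$

If $j$ is a sign vector of $x$, then $\|x-j\|=1-\min_k|x_k|$. Therefore

$$P_J(x)\ge\|x-j\|,\qquad\text{and}\qquad P_J(x)\ge\tfrac12\ \text{ if }j\in J.\tag{4.1}$$

The zeros of $P_J$ are exactly the vertices of the cube outside $J$.

**Theorem 4.3.** *For a hierarchy and a rational objective, existence of a global solution is $\Delta_3^p$-complete, and existence of a local solution is $\Sigma_3^p$-complete. Both statements hold for plain hierarchies.*

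*Proof.* Membership is in Lemma 2.4.

For global solutions, take $\Gamma$ as in Proposition 2.2(ii). Let $J=\{j:\exists\omega\ \Gamma(j,\omega)\}$, and let $j^*$ be the least vertex outside $J$. With $c_k=2^{-k}$, the form $c^\top j$ is strictly increasing in the lexicographic order, and $\|c\|_1<1$.

Put $G(x)=c^\top x+4P_J(x)$, and let $j$ be a sign vector of $x$. By (4.1), $G(x)>1>G(j^*)$ if $j\in J$, and $G(x)\ge c^\top j+3\|x-j\|$ otherwise. So $j^*$ is the only global minimizer of $G$. Apply Lemma 3.2 to $P_J$ with $Z=\{x\in X:x_n=1\}$ and $f_1=c^\top x+4s+b_0$. A global solution exists exactly when $j^*_n=-1$.

For local solutions, take a sentence $\exists j\,\forall i\,\exists\omega\ \Gamma(j,i,\omega)$ and let $E=\{(j,i):\exists\omega\ \Gamma(j,i,\omega)\}$. Apply Lemma 3.2 to $Q_E$ with $Z=\{0\}$ and $f_1=s+b_0$. By Lemma 3.3, a local solution exists exactly when some $j$ is full, that is, when the sentence is true. □

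We now turn to solvability. The obstacle is the vector $d$ in (3.1), with which an objective can favor or suppress options at will. The next lemma removes it. Say that a function on $X$ is *globally (locally) confined* to $Z$ if all its global (local) minimizers lie in $Z$.

**Lemma 4.4.** *Given a circuit scheme and a rational polytope $Z\subset X$, one can compute in polynomial time a plain hierarchy, whose variables include $x$ and $s_1,\dots,s_r$, with the following properties.*

(i) *If $F_{0,\tau}$ is globally (locally) confined to $Z$, then some objective with coefficient $\tau_\nu$ on $s_\nu$, and all other coefficients in $\{0,1\}$, has no global (local) solution.*

(ii) *If an objective has no global (local) solution, then $F_{c,\tau}$ is globally (locally) confined to $Z$. Here $c$ is its coefficient vector on $x$, and $\tau_\nu$ is the positive part of its coefficient on $s_\nu$.*

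*Proof.* Store the $k$-th bit of the scheme as the parity of a block $b^k\in\{0,1\}^3$, as is done in secret sharing. Each clause becomes at most $64$ clauses, and each guarded function becomes four guarded functions.

Divide the cube $\{0,1\}^3$ into the four edges

$$(*,0,0),\qquad(*,1,0),\qquad(0,*,1),\qquad(1,*,1).\tag{4.2}$$

Each of these edges contains both parities, and each facet of the cube contains one of these edges. Let $V:\{0,1\}^3\to\mathbb R^3$ be constant on each edge, with values

$$V_1=(1,0,0),\quad V_2=(0,1,0),\quad V_3=(0,0,1),\quad V_4=(-1,-1,-1).$$

For each $k$, add top-level variables $\zeta^k\in[-1,1]^3$ and a new list of four guarded functions whose value is $V(b^k)^\top\zeta^k$. Apply Lemma 3.2 to the enlarged scheme and the polytope $Z\times\{0\}$. Let $s'_k$ be the middle-level variable of the $k$-th new list.

For a given objective, let $G(x,\zeta)$ be the function (3.1) of the enlarged scheme. Let $c^k$ and $d^k$ be the coefficients of $\zeta^k$ and $b^k$, and let $\tau'_k$ be the positive part of the coefficient of $s'_k$. The edge and the parity of a block can be chosen independently. So if all $d^k$ vanish, then

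$$G(x,\zeta)=F_{c,\tau}(x)+\sum_k\ \max_{1\le l\le4}\,(c^k+\tau'_kV_l)^\top\zeta^k.\tag{4.3}$$

(i) Take $f_1=b_0+\sum_ks'_k+\sum_\nu\tau_\nu s_\nu$. The $k$-th summand in (4.3) is positively homogeneous and is positive for $\zeta^k\ne0$. So the global (local) minimizers of $G$ are the points $(x,0)$ with $x$ a global (local) minimizer of $F_{0,\tau}$. They all lie in $Z\times\{0\}$, and Lemma 3.2 applies.

(ii) In either case there is no global solution. By Lemma 3.2, $d_0>0$ and every global minimizer of $G$ has $\zeta=0$. Fix such a minimizer $(x^*,0)$, and let $B^*$ be the set of assignments attaining the maximum in (3.1) there.

Fix $k$ and vary only $\zeta^k$. For $\zeta^k\ne0$ close to $0$,

$$0<G(x^*,\zeta)-G(x^*,0)=\max_{b\in B^*}\big(c^k+\tau'_kV(b^k)\big)^\top\zeta^k.$$

The maximum of at most three linear forms on $\mathbb R^3$ is nonpositive at some nonzero point. Hence the blocks $b^k$ with $b\in B^*$ meet all four edges (4.2).

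At $\zeta=0$, the block $b^k$ matters only through its parity and through $(d^k)^\top b^k$. So each of these blocks maximizes $(d^k)^\top b^k$ within its parity class. Suppose that $d^k\ne0$. There are two cases.

- *No entry of $d^k$ is zero.* Let $\hat b$ be the unique maximizer over the cube. A maximizer within a parity class is $\hat b$ or one of its three neighbors. One neighbor lies on the same edge of (4.2) as $\hat b$. So at most three edges are met.
- *Some entry of $d^k$ is zero, and $d^k_i\ne0$.* A maximizer within a parity class has its $i$-th bit at the value preferred by $d^k_i$. Otherwise we could flip that bit together with a bit of weight zero. So all these blocks lie in one facet, and they miss an edge contained in the opposite facet.

Both cases are impossible. Thus all $d^k$ vanish and (4.3) holds.

Since $(x^*,0)$ minimizes $G$, each summand in (4.3) is nonnegative. So every global (local) minimizer $x$ of $F_{c,\tau}$ gives a global (local) minimizer $(x,0)$ of $G$. By Lemma 3.2, $x\in Z$. □

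The weights $\tau$ remain at the disposal of the objective. We use them to simulate one more quantifier.

**Lemma 4.5.** *Let $0$ be interior to the box $X$. Let $W_a(x)=\max_\pi\min_{\ell\in L(a,\pi)}\ell(x)$, for $a\in\{\pm1\}^q$, be max–min functions given by one circuit, with $0\le W_a\le2$ and $W_a(0)=0$. One can compute in polynomial time a plain hierarchy with the following properties.*

(i) *If $0$ is the only global (local) minimizer of some $W_a$, then some objective with coefficients in $\{0,1\}$ has no global (local) solution.*

(ii) *If some objective has no global (local) solution, then $0$ is the only global (local) minimizer of $W_a(x)+c^\top x$ for some $a$ and $c$.*

*Proof.* Put $\delta=1/(4q)$. Build a circuit scheme with $2q$ lists, indexed by $(k,\epsilon)$ with $\epsilon=\pm1$, and with two kinds of options.

- Option $(a,\pi)$ selects $\{1+\delta\ell:\ell\in L(a,\pi)\}$ in the lists $(k,a_k)$, and the zero function in the other lists.
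- Option $k$ selects the constant $q$ in the two lists $(k,\pm1)$, and the zero function in the other lists.

With $\theta=\max_k(\tau_{k,1}+\tau_{k,-1})$ and $\tau(a)=\sum_k\tau_{k,a_k}\le q\theta$, formula (3.4) becomes

$$F_{c,\tau}(x)=c^\top x+\max\Big\{q\theta,\ \max_a\tau(a)\big(1+\delta W_a(x)\big)\Big\}.$$

If $\tau_{k,a_k}\le\theta/2$ for some $k$, then the term of $a$ is at most $(q-\frac12)(1+\frac1{2q})\theta\le q\theta$ and can be dropped. At most one $a$ has $\tau_{k,a_k}>\theta/2$ for all $k$. So for a single $a$,

$$F_{c,\tau}(x)=c^\top x+\max\big\{q\theta,\ \tau(a)(1+\delta W_a(x))\big\}.$$

Apply Lemma 4.4 with $Z=\{0\}$. For (i), set $\tau_{k,a_k}=1$ and $\tau_{k,-a_k}=0$. Then $F_{0,\tau}=q+W_a/4$.

For (ii), Lemma 4.4 gives a function $F_{c,\tau}$ whose only global (local) minimizer is the interior point $0$. This function cannot be affine near $0$. As $W_a(0)=0$, this forces $\tau(a)=q\theta>0$. Hence $F_{c,\tau}(x)=q\theta+c^\top x+\theta W_a(x)/4$, and the claim follows by rescaling. □

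We can now prove the main result.

**Theorem 4.6.** *For plain hierarchies, global solvability is $\Pi_3^p$-hard and local solvability is $\Pi_4^p$-hard. In each case it is hard to distinguish the following alternatives:*

(a) *every objective with real coefficients has a solution;*

(b) *some objective with coefficients in $\{0,1\}$ has none.*

*If the objectives are restricted to integer coefficients of absolute value at most a given $K\ge1$, written in binary, then the two problems are $\Pi_3^p$-complete and $\Pi_4^p$-complete, respectively.*

*Proof.* For global solutions, take a sentence $\forall a\,\exists j\,\forall\omega\ \neg\Gamma(a,j,\omega)$. We may assume that $\Gamma$ is invariant under $j\mapsto-j$: add a coordinate $j_0$ and evaluate the original circuit at $j_0j$. Put

$$J_a=\{j:\exists\omega\ \Gamma(a,j,\omega)\},\qquad W_a(x)=\min\{\|x\|,P_{J_a}(x)\},$$

and apply Lemma 4.5.

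If the sentence is false, some $J_a$ contains every vertex. Then $W_a>0$ away from $0$, and (b) holds. If the sentence is true, every $W_a$ vanishes at a pair of opposite vertices. For any $c$, the function $W_a(x)+c^\top x$ is nonpositive at one of them. So $0$ is not its only global minimizer, and (a) holds.

For local solutions, take a sentence $\forall a\,\exists j\,\forall i\,\exists\omega\ \Gamma(a,j,i,\omega)$, padded so that its blocks have equal length. Put

$$E_a=\{(j,i):\exists\omega\ \Gamma(a,j,i,\omega)\},\qquad W_a=Q_{E_a},$$

and apply Lemma 4.5.

If the sentence is false, some $E_a$ has no full $j$. By Lemma 3.3, $0$ is the only local minimizer of $W_a$, and (b) holds.

Suppose that the sentence is true and that $0$ is a local minimizer of $W_a(x)+c^\top x$. Since $W_a(x)=\|x\|$ near $0$, we have $\|c\|_1\le1$. Some $j$ is full for $E_a$, and the growth estimate of Lemma 3.3 shows that $x^j$ is a second local minimizer. So (a) holds.

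For bounded integer coefficients, membership follows from Lemma 2.4 by quantifying universally over the objective. □

The bound on the coefficients in the last statement is a real restriction. We show next that the objectives without a solution can encode polynomial equations.

**Lemma 4.7.** *Let $I$ be a nonempty set of pairs $(\mu,\nu)$ of distinct elements of $\{0,\dots,k\}$, and let $Z\subset[0,2]^I$ be a rational polytope. Put*

$$T=\big\{\tau\in\mathbb R_+^{k+1}:\ \tau_\mu>0\text{ for }(\mu,\nu)\in I,\ \ (\tau_\nu/\tau_\mu)_{(\mu,\nu)\in I}\in Z\big\}.$$

*One can compute in polynomial time a plain hierarchy, with variables $s_0,\dots,s_k$ among others, that has the following properties.*

(i) *For each $\tau\in T$, some objective with coefficients $\tau$ on $s$, and all others in $\{0,1\}$, has no local solution.*

(ii) *If an objective has no global solution, then the positive part of its coefficient vector on $s$ lies in $T$.*

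*Proof.* On $X=[-3,3]^I$, let option $(\mu,\nu,\epsilon)$ select $\epsilon x_{\mu\nu}$ in list $\mu$, the constant $-\epsilon$ in list $\nu$, and zero in the other lists. Then

$$F_{c,\tau}(x)=c^\top x+\max_{(\mu,\nu)\in I}|\tau_\mu x_{\mu\nu}-\tau_\nu|.$$

Apply Lemma 4.4. For $\tau\in T$, the convex function $F_{0,\tau}$ has the single local minimizer $x^*=(\tau_\nu/\tau_\mu)\in Z$. This gives (i).

For (ii), let $F_{c,\tau}$ be globally confined to $Z$. Then it has no global minimizer on the boundary of $X$. If $\tau_\mu=0$ for some $(\mu,\nu)\in I$, the function would be affine in $x_{\mu\nu}$ and would have such a minimizer. So $x^*$ is defined, and $F_{c,\tau}$ is affine on every ray from $x^*$.

Let $\bar x\in Z$ be a global minimizer. If $\bar x\ne x^*$, then $F_{c,\tau}$ is constant on the ray from $x^*$ through $\bar x$, because $\bar x$ is interior to $X$. This ray meets the boundary of $X$, a contradiction. Hence $x^*\in Z$. □

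**Theorem 4.8.** *Global and local solvability are $\forall\mathbb R$-hard, even for plain hierarchies. Both lie in PSPACE.*

*Proof.* Take a system as in Proposition 2.2(iii). Let $I$ consist of the pairs $(0,i)$ and $(i,0)$ for $1\le i\le k$. Define $Z\subset[\frac12,2]^I$ by translating the three kinds of equations into

$$x_{0i}=1,\qquad x_{0i}+x_{0j}=x_{0l},\qquad x_{0i}=x_{j0}.$$

The substitution $\theta_i=\tau_i/\tau_0$ shows that $T\ne\emptyset$ exactly when the system has a solution. By Lemma 4.7, the hierarchy is solvable, in either sense, exactly when $T=\emptyset$.

The definitions of solvability are real sentences of polynomial length with a fixed number of alternations. So Proposition 2.2(iv) gives the upper bound. □

The following two examples need no assumption from complexity theory.

**Example 4.9.** In Lemma 4.7 take $I=\{(0,1),(1,0)\}$ and $Z=\{x\in[0,2]^I:x_{01}=2x_{10}\}$. Then $T=\{\tau:\tau_1=\sqrt2\,\tau_0>0\}$. We obtain a plain hierarchy with rational data in which every rational objective has a global solution, while some objective with coefficients in $\{0,1,\sqrt2\}$ has no local solution.

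This cannot happen in the optimistic version of a hierarchy. There one minimizes $f_1$ over the graph of $\psi$, whose closed convex hull is a rational polytope. Attainment depends only on the face that $f_1$ exposes, and every face is exposed by a rational objective.

**Example 4.10.** Use the indices $0,\dots,k+1$ and the pairs $(0,i)$ and $(i,i+1)$ for $1\le i\le k$. Define $Z\subset[0,2]^I$ by $x_{01}=\frac12$ and $x_{i,i+1}=x_{0i}$. Then $T$ consists of the positive vectors with

$$\tau_i=2^{-2^{i-1}}\tau_0\qquad(1\le i\le k+1).$$

We obtain a plain hierarchy of size polynomial in $k$ in which every objective with integer coefficients of absolute value below $2^{2^k}$ has a global solution. Yet some integer objective has no local solution.

## 5. Conclusions

For linear data, the hypothesis of the existence theorem in [8] says that the lower-level multipliers occurring in optimal responses do not depend on the top-level decision. It can be tested with an NP oracle. Any replacement that is necessary and sufficient for all linear objectives is hard for the third level of the polynomial hierarchy, and for the fourth level if local solutions are accepted. It must also take account of irrational objectives and of objectives with exponentially many digits.

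Two questions remain open. For unrestricted real objectives we have placed solvability only between these lower bounds and PSPACE. Our reductions also use a growing number of top-level variables, and we do not know the complexity of solvability when that number is fixed.
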